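# Privacy Is a Switching Cost: Optimal Private Algorithms for Metrical Task Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private online learning when the learner pays for moving among the $n$ points of a metric space and competes with the best *sequence* of points. This is the private version of metrical task systems. We give an $\varepsilon$-differentially private algorithm for oblivious adversaries. Over $T$ rounds, its expected cost is at most $1+\gamma$ times the loss of any comparator, plus $O(\log^2 n/\gamma)$ times the comparator's movement, plus a toll of $\mathrm{poly}(\log(nT)/\gamma)/\varepsilon$ for each of the comparator's switches. Once distances exceed the toll, the competitive ratio is $O(\log^2 n)$, which is optimal even without privacy. We also show that a toll of $\Omega(\log(nT)/\varepsilon)$ is necessary.

## 1 Introduction

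In a metrical task system (MTS) [BLS92], an algorithm occupies a state $x_t$ of an $n$-point metric space $(X,d)$ in each of $T$ rounds and suffers a loss $\ell_t(x_t)$. For a sequence $u\in X^T$, define its service cost, movement cost and number of switches by

$$
S(u)=\sum_{t=1}^T\ell_t(u_t),\qquad M(u)=\sum_{t<T}d(u_t,u_{t+1}),\qquad N(u)=\sum_{t<T}\mathbf 1[u_t\ne u_{t+1}].
$$

The goal is to keep $S(x)+M(x)$ close to $\mathrm{OPT}=\min_u\{S(u)+M(u)\}$. The model covers any system that is reconfigured, at a price, as demand changes. When each loss comes from a user and the configuration is public, the sequence $x$ should be differentially private.

Private online learning has mostly been concerned with regret against a fixed action. One successful approach privatizes lazy algorithms, since an algorithm that seldom switches has few decisions to protect [AFKT23b, AKST23]. Asi, Koren, Liu and Talwar [AKLT24] turned this approach into a transformation for multiplicative-weights measures, and asked whether the potential of lazy algorithms had been exhausted. Their work suggests a principle: an algorithm that already pays for its switches should get privacy almost for free.

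Metrical task systems are the natural test of this principle, since switching is priced from the start. They also pose a new difficulty. The comparator moves, so the algorithm must keep moving at every scale of the metric, and its short moves may depend on very old losses. A single user can then influence an unbounded number of decisions.

| | Comparator | Movement costs | Privacy | Expected cost |
|---|---|---|---|---|
| [AKLT24] | fixed | none | $(\varepsilon,\delta)$ | $S(u)+\tilde O(\sqrt T+T^{1/3}/\varepsilon^{2/3})$ |
| [AFK+26] | fixed | none | $\varepsilon$ | $S(u)+\tilde O(\sqrt T+1/\varepsilon)$ |
| [BCLL19, CL19] | any sequence | any metric | none | $O(\log^2 n)\,(S(u)+M(u))$ |
| **This work** | any sequence | any metric | $\varepsilon$ | $2S(u)+O(\log^2 n)M(u)+\tilde O(1/\varepsilon)(N(u)+1)$ |

*Table 1: Guarantees against oblivious adversaries. $\tilde O$ hides powers of $\log(nT)$ and $\log(1/\delta)$. The last two rows omit an additive term that depends only on the metric.*

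### 1.1 Our contributions

**An optimal private algorithm for MTS (Section 3).** We prove that the principle holds on every metric. Our algorithm matches the best non-private guarantee, provided that the comparator pays an extra $\sigma=\mathrm{polylog}(nT)/\varepsilon$ per switch. The toll does not depend on the metric. If $d_{\min}$ is the smallest distance, the competitive ratio is

$$O(\log^2 n+\sigma/d_{\min}),$$

and on ultrametrics it is $O(\log n+\sigma/d_{\min})$. The first term is optimal in both cases, even without privacy [BCR23]. To our knowledge, this is the first private algorithm for general metrical task systems.

**Applications (Sections 3.1 and 3.2).** We obtain private guarantees for tracking a shifting expert under switching costs, and for Lipschitz losses in $\mathbb R^m$ under movement costs.

**Lower bounds (Section 4).** The toll must be $\Omega(\log(nT)/\varepsilon)$. Moreover, every metric forces a ratio of $\Omega(1/(\varepsilon d_{\min}))$. The private competitive ratio of every metric is therefore $\tilde\Theta(1+1/(\varepsilon d_{\min}))$.

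### 1.2 Related work

**Private online learning.** Early private algorithms release noisy cumulative losses [JKT12, AS17], at a cost polynomial in the number of experts. Lazy algorithms avoid this dependence [AFKT23b, AKLT24]. The optimal regret against a fixed expert was recently determined, up to logarithmic factors, in [AFK+26]. Small-loss bounds appear in [LY26], and shifting comparators without movement costs in [SRA25]. Private clustering with few changes to the solution is studied in [CDG+26]. Our basic step, which waits for a private alarm and then makes a private selection, is used in [AFKT23a].

**Metrical task systems.** The link between experts and MTS is due to Blum and Burch [BB00]. Polylogarithmic ratios were obtained in [BBBT97, FM03], and the ratio $O(\log^2 n)$ in [BCLL19, CL19]. We borrow several ideas from this literature:

- gluing subtrees through their potentials [BBBT97, FM03, BCLL19];
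- learning rates that depend on subtree sizes [BCLL19, CL19];
- treating heavy children separately [BBMN15];
- regularizing the work function [ABBS10], which we do by perturbation as in [KV05].

The new ingredient is a way to pass the work function from coarse scales to fine scales without passing along the old data behind it.

## 2 Preliminaries

### 2.1 Problem setup

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^X$, where $n=|X|\ge2$. At *time* $t\in\{0,\dots,T-1\}$, the algorithm has seen $\ell_1,\dots,\ell_t$ and chooses $x_{t+1}$. The usual MTS protocol also reveals $\ell_{t+1}$ before this choice, so our upper bound holds there as well. We write $\mathrm{diam}$ for the diameter of $(X,d)$.

**Definition 2.1.** An algorithm is *$\varepsilon$-differentially private* ($\varepsilon$-DP) if changing one loss function changes the probability of every output $(x_1,\dots,x_T)$ by a factor of at most $e^\varepsilon$.

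### 2.2 Tools from differential privacy

We use report-noisy-min and AboveThreshold [DR14] in the following form.

**Lemma 2.2.** For queries of sensitivity at most $4$, the following two primitives are $\varepsilon_0$-DP. Each uses independent Laplace variables of scale at most $16/\varepsilon_0$.

- A *selection* adds noise to each of finitely many queries and returns the index of the smallest result.
- An *alarm* with threshold $\theta$ adds noise to $\theta$ and to each query in a sequence. It *rings*, and stops, at the first noisy query that reaches the noisy threshold. It may be cancelled at any time.

Suppose all the Laplace variables are at most $g/2$ in absolute value. Then a selection is within $g$ of the minimum. An alarm rings only at a query of value at least $\theta-g$, and stays silent only at queries of value at most $\theta+g$.

### 2.3 Tools from metrical task systems

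**Lemma 2.3** ([FRT04]). There is a random ultrametric $\rho_0\ge d$ on $X$ with $\mathbb E\rho_0(x,y)\le O(\log n)\,d(x,y)$ for all $x,y$.

Capping $\rho_0$ at $\mathrm{diam}$ preserves these properties, so we assume $\rho_0\le\mathrm{diam}$. If $d$ is an ultrametric, we take $\rho_0=d$.

**Clusters.** Given parameters $\lambda$ and $\Delta_0$, let $\Delta_j=400^j\Delta_0$. For $x\ne y$, let $\rho(x,y)$ be the least $\Delta_j$ with $j\ge1$ and $\Delta_j\ge\rho_0(x,y)/\lambda$. Then $\rho$ is an ultrametric, and

$$d\le\lambda\rho,\qquad \rho\le400\,(\rho_0/\lambda+\Delta_0).\tag{1}$$

A *cluster of level $j$* is a closed $\rho$-ball of radius $\Delta_j$, tagged with its level. The clusters form a tree, with singletons at level $0$ and $X$ at level $J$, where $\Delta_J=\max\rho$. Let $n_v$ be the size of cluster $v$. One largest child of $v$ is called *heavy*, and the other children are *light*. From now on, "Lipschitz" means $1$-Lipschitz for $\rho$, except in Section 3.2.

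**Views.** For $x\in v$, define

$$\mathrm{Lip}_vf(x)=\min_{y\in v}\{f(y)+\rho(x,y)\}.$$

This operator is nonexpansive in the sup norm. A *view on $V$ starting at $t_0$* is a sequence of functions on $V$ such that $w_{t_0}$ is Lipschitz and

$$w_t=\mathrm{Lip}_V(w_{t-1}+\ell_t)\qquad(t>t_0).$$

It is the usual work function with a prescribed initial condition. Each $w_t$ is Lipschitz, and $w_{t-1}\le w_t\le w_{t-1}+1$. The view is *autonomous on $v\subseteq V$ over $[s,s']$* if $w_t|_v=\mathrm{Lip}_v(w_{t-1}+\ell_t)$ for $s<t\le s'$.

**Potentials.** Let $v$ have level $j\ge1$. For each child $c$, put $h_c=\ln(n_v/n_c)$. The heavy child gets the perturbation $\xi_c=0$. Each light child gets an independent perturbation $\xi_c\in[0,\Delta_j/4]$ with density proportional to $\exp(-8h_cz/\Delta_j)$. Set $\Phi_{\{x\}}(f)=f(x)$ at level $0$, and

$$\Phi_v(f)=\mathbb E\min_c\{\Phi_c(f)-\xi_c\}.$$

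The functional $\Phi_v$ is monotone and commutes with adding constants, so it is nonexpansive in the sup norm. Induction on $j$ gives, for Lipschitz $f$,

$$\min_vf-\tfrac12\Delta_j\le\Phi_v(f)\le\min_vf,\qquad \max_vf\le\Phi_v(f)+\tfrac32\Delta_j.\tag{2}$$

The *rise of $v$ over $[s,s']$* in a view $w$ is $\Phi_v(w_{s'})-\Phi_v(w_s)$.

## 3 From Lazy to Private Algorithms for Metrical Task Systems

**Technique overview.** We start from a lazy algorithm on the tree. Each cluster follows a child whose perturbed potential is nearly smallest, and leaves it only when it falls behind by a margin. This rule tolerates small errors, so each decision can be made privately. The problem is that one loss enters the work function forever, and so it takes part in every later decision.

Restarting a cluster from scratch whenever we enter it would solve this problem. However, a visit can be so short that the restart cost is comparable to the cost of the visit, and this overhead compounds over the levels. A cluster needs a warm start that does not read old data. We provide one using two ideas.

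First, we divide the levels into bands, each spanning a polylogarithmic range of scales. A band runs in *sessions*, and each session has its own view. When a session starts, it flattens its view on the clusters at the bottom of its band. From then on, the view on such a cluster is determined by the new losses and by one nondecreasing scalar, its maximum over the cluster. To enter the cluster, we publish a private approximation of this scalar curve and rebuild the view from it. The next band thus gets an accurate warm start while reading only losses from its parent's session.

Second, no band modifies the view of the band above it. Every cluster therefore faces an input that is oblivious to its own randomness, which is what the analysis of perturbed leaders requires. Adjacent views differ by a small fraction of the distance paid to enter a cluster, so the discrepancy can be charged to movement.

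**Parameters.** Fix $\varepsilon,\gamma\in(0,1]$. We assume $\mathrm{diam}\le T$, since otherwise never moving costs at most $\mathrm{diam}$. Let $\lambda=\gamma/(3000\ln n)$. Let the band height $b$ be the least integer with $\beta:=400^{-b}\le\lambda/12$. Set

$$
L=\lceil1/\gamma+\ln(T/\lambda)\rceil,\qquad B=\lceil100L^2/(\lambda^2\beta)\rceil,\qquad Z=\lceil\log_2(4T^3L)\rceil,\qquad P=3L/\beta^2,
$$

$$
Y=ZB(P+1)+1,\qquad \varepsilon_0=\frac{\varepsilon}{LZBY},\qquad g=\frac{32}{\varepsilon_0}\ln\big(4T^3LY(n+T+2)\big),\qquad \Delta_0=\frac g\beta.
$$

Then $J\le L$, $L\ge8$, and $1\le g\le\beta\Delta_j/400$ for all $j\ge1$. With $\Lambda=\log(nT)/\gamma$, each of $1/\lambda,1/\beta,L,Z$ is $O(\Lambda)$. Hence $\Delta_0=O(\Lambda^{18}/\varepsilon)$.

The algorithm consists of nested calls. A call is *opened* at some time and runs until its caller *closes* it, which also closes all calls below it. At each time, open calls are updated from top to bottom. Every primitive has privacy parameter $\varepsilon_0$. Except in Import, an alarm started at time $s$ tests the times $t>s$.

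> **Algorithm 1**
>
> **Main.** Repeat the following. At the current time $s$, open Session$(X,w)$ with the view that starts from $w_s\equiv0$. Start an alarm on the rise of $X$ since $s$, with threshold $2L\Delta_J$. When it rings, close the session.
>
> **Session$(V,w)$.** Open Follow$(V,w)$; we call this an *attempt*. Count the stays and imports made by all calls that use the view $w$. When the count is about to exceed $B$, close the attempt, reset the count and open a new attempt. If $Z$ attempts are exhausted, halt the algorithm and keep the current state forever.
>
> **Follow$(v,w)$.** If $v=\{x\}$ has level $0$, play $x$. Otherwise draw fresh perturbations $\xi_c$ for the children of $v$, and let
> $$G_c(t)=\Phi_c(w_t)-\xi_c-\min_{c'}\{\Phi_{c'}(w_t)-\xi_{c'}\}.$$
> Repeat the following *stay*.
> 1. Select a child $c$ using the queries $\Phi_c(w_t)-\xi_c$ at the current time $t$.
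> 2. If $c$ has positive level and lies $b$ levels below the cluster of the session, open Handover$(c,w)$. Otherwise open Follow$(c,w)$.
> 3. Start an alarm on $G_c$ with threshold $4g$. When it rings, close the call from step 2.
>
> **Handover$(c,w)$**, for $c$ of level $j$. Repeat the following. At the current time $s$, compute $w'=\text{Import}(c,w)$ and open Session$(c,w')$. Start an alarm on the rise of $c$ in $w$ since $s$, with threshold $2L\Delta_j$. When it rings, close the session.
>
> **Import$(c,w)$**, at time $s$, for $c$ of level $j$. Let $t_0$ be the start of $w$, let $\alpha=\beta\Delta_j$, and let $k(t)=\max_cw_t$.
> 1. For $i=1,\dots,P$, run an alarm with threshold $i\alpha$ on $k(t_0),\dots,k(s)$. Let $\hat k(t)$ be $\alpha$ times the number of these alarms that rang at or before $t$.
> 2. On $c$, set $\hat w_{t_0}\equiv\hat k(t_0)$, and $\hat w_t=\min\{\mathrm{Lip}_c(\hat w_{t-1}+\ell_t),\hat k(t)\}$ for $t_0<t\le s$.
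> 3. Return the view on $c$ that starts at $s$ from
> $$w'_s(x)=\min\{\hat w_s(y):\rho(x,y)\le\alpha\}-\min_c\hat w_s.$$

Our main result is the following.

**Theorem 3.1.** For every $n$-point metric, every horizon $T$ and all $\varepsilon,\gamma\in(0,1]$, there is an $\varepsilon$-DP algorithm such that, for every loss sequence and every $u\in X^T$,

$$
\mathbb E[S(x)+M(x)]\le(1+\gamma)S(u)+O\Big(\frac{\log^2n}{\gamma}\Big)M(u)+\sigma\,(N(u)+1)+O\Big(\frac{\log n}{\gamma}\Big)\mathrm{diam},
$$

where $\sigma=O\big((\log(nT)/\gamma)^{18}/\varepsilon\big)$. If $d$ is an ultrametric, $\log^2n$ can be replaced by $\log n$.

Taking $\gamma=1$ and using $N(u)\le M(u)/d_{\min}$ gives the competitive ratios stated in Section 1.1. We have not optimized the exponent $18$.

We prove utility first, for an *ideal process*. In this process every Laplace variable is conditioned to lie in $[-g/2,g/2]$, and sessions may make any number of attempts.

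The *context* of a call on a cluster $v$ consists of its view $w$, its opening time $s$ and its closing time $s'$. Suppose $w$ lives on a cluster $V$ of level $i$ and starts at $t_0$. The context is *admissible* if:

- **(A1)** $\min w_{t_0}=0$, and if $i>b$ then $w_{t_0}$ is constant on each cluster of level $i-b$;
- **(A2)** the rise of $V$ over $[t_0,s']$ is at most $(2L+1)\Delta_i$;
- **(A3)** $w$ is autonomous on $v$ over $[s,s']$.

By (2), an admissible context has $0\le w_t\le3L\Delta_i$ for $t_0\le t\le s'$. The next lemma shows that the warm start works.

**Lemma 3.2.** In the ideal process, Main opens only calls with admissible contexts, and so does every call whose own context is admissible. Moreover, suppose Handover$(c,w)$ at level $j$ opens Session$(c,w')$. Over the life of that session, the rise of $c$ in $w'$ exceeds its rise in $w$ by at most $6\beta\Delta_j$.

*Proof.* A rise increases by at most $1$ per round. So a rise watched by an alarm with threshold $2L\Delta_j$ is at most $2L\Delta_j+g+1$ when the session closes. This settles the calls opened by Main. Calls opened by Session inherit (A1)–(A3).

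Calls opened by Follow$(v,w)$ at level $j$ inherit (A1) and (A2). To check (A3), consider a stay in $c$ over $[s,s']$. For $s\le t<s'$ we have $G_c(t)\le5g$, so $\Phi_c(w_t)\le\min_vw_t+\Delta_j/4+5g$. By (2),

$$\max_cw_t+1\le\min_vw_t+\tfrac14\Delta_j+5g+\tfrac32\Delta_{j-1}+1\le\min_vw_t+\Delta_j.$$

Points of $v\setminus c$ are at distance $\Delta_j$ from $c$. Hence, in the minimum defining $\mathrm{Lip}_v(w_t+\ell_{t+1})(x)$ for $x\in c$, none of them does better than $y=x$. This gives (A3) for $c$.

Now consider an import at time $s$. We claim that for $x\in c$ and $t_0<t\le s$,

$$w_t(x)=\min\{\mathrm{Lip}_c(w_{t-1}+\ell_t)(x),\;k(t)\}.\tag{3}$$

The left side is at most both terms. Let $y$ attain the minimum that defines $w_t(x)$. If $y\in c$, the first term equals $w_t(x)$. Otherwise $y$ is equidistant from all points of $c$, so $w_t(x')\le w_t(x)$ for every $x'\in c$, and the second term equals $w_t(x)$. This proves (3). Also, (A1) gives $w_{t_0}\equiv k(t_0)$ on $c$.

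The sequence $k$ is nondecreasing, with values in $[0,3L\Delta_{j+b}]=[0,P\alpha]$. An alarm that has rung by time $t$ has $i\alpha\le k(t)+g$, and every alarm with $i\alpha<k(t)-g$ has rung by then. Hence $|\hat k(t)-k(t)|\le\alpha+g\le2\alpha$. Comparing step 2 of Import with (3) gives $\|\hat w_s-w_s|_c\|_\infty\le2\alpha$.

The function $\hat w_s$ is Lipschitz. Since $\rho$ is an ultrametric, taking minima over balls of radius $\alpha$ keeps it Lipschitz and changes it by at most $\alpha$. So $w'_s$ satisfies (A1) and is within $3\alpha$ of $w_s|_c$, up to an additive constant.

By (A3), the two views then follow the same nonexpansive recursion until the session closes. Their rises therefore differ by at most $6\alpha=6\beta\Delta_j$. Finally, $2L\Delta_j+g+1+6\alpha\le(2L+1)\Delta_j$, which gives (A2) for $w'$. ∎

We next bound how often one cluster switches between its children. The proof is in Appendix A.

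**Lemma 3.3.** Run Follow$(v,w)$ at level $j\ge1$ in the ideal process with a fixed context. Let $R$ be the rise of $v$, and let $Q$ be the expected number of stays. Let $R_c$ be the expected total rise of $c$ over the stays in $c$. With $\omega=1-\max_cn_c/n_v$,

$$
\sum_cR_c\le R+6gQ,\qquad Q\le123+\frac{320}{\Delta_j}\Big(\omega R+\sum_ch_cR_c\Big).
$$

Charge $\lambda\Delta_j$ for each stay made by a cluster of level $j$. The *charged cost* of a call is the service cost during its life, plus the charges of all stays made by it or below it. If $\rho(x_t,x_{t+1})=\Delta_j$, then a stay at level $j$ begins at time $t$. By (1), the total charged cost is therefore at least $S(x)+M(x)$.

For a cluster $v$ of level $j$, define

$$r_v=1+\lambda\,(2000\ln n_v+400j/L).$$

Since $j\le L$, we have $r_v\le1+\gamma\le2$.

**Proposition 3.4.** Run a call on a cluster $v$ of level $j$ in the ideal process, with a fixed admissible context in which $v$ has rise $R$. For Follow and Handover, ignore the counter of the enclosing session. The expected charged cost is at most

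- **(a)** $r_vR+370\lambda\Delta_j$ for Follow;
- **(b)** $r_vR+371\lambda\Delta_j$ for Session;
- **(c)** $(r_v+400\lambda/L)R+400\lambda\Delta_j$ for Handover.

In (b), each attempt is exhausted with probability at most $1/2$, conditionally on the earlier attempts.

*Proof.* We use induction on $j$, proving (a), (b) and (c) in this order at each level. Apart from a session's counter, no call reads anything from the calls it opens. So in (a) and (c) we may condition on the caller's randomness. This fixes the contexts of the calls it opens and leaves their randomness fresh. These contexts are admissible by Lemma 3.2.

**(a)** At level $0$, autonomy says that $w_t(x)=w_{t-1}(x)+\ell_t(x)$, so the cost is exactly $R$.

Let $j\ge1$. A child $c$ satisfies $r_c+400\lambda/L=r_v-2000\lambda h_c$. By induction, a stay in $c$ costs at most this rate times the rise of $c$, plus $400\lambda\Delta_{j-1}=\lambda\Delta_j$, plus its own charge $\lambda\Delta_j$. The expected cost is thus at most

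$$\sum_c(r_v-2000\lambda h_c)R_c+2\lambda\Delta_jQ.$$

Every child has $\ln n_v\ge h_c\ge-\ln(1-\omega)\ge\omega$. Hence $2000h_c\ge1000(\omega+h_c)$ and $0\le r_v-1000\lambda\omega\le2$. Put $H=\omega R+\sum_ch_cR_c$. The first inequality of Lemma 3.3 bounds the cost by

$$r_vR-1000\lambda H+(2\lambda\Delta_j+12g)Q\le r_vR-1000\lambda H+3\lambda\Delta_jQ.$$

The second inequality gives $3\lambda\Delta_jQ\le369\lambda\Delta_j+960\lambda H$, which proves (a).

**(b)** Condition on the past when an attempt opens, and let the attempt run until the session closes, with the counter ignored. By (a) and (A2), its expected charged cost is at most $7L\Delta_j$.

Each stay in its band is charged at least $\lambda\beta\Delta_j$. Each import is followed by the first stay of a new session, which is charged $\lambda\beta\Delta_j$. So the expected number of counted events is at most $7L/(\lambda\beta)$. By Markov's inequality, the actual attempt is exhausted with probability at most

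$$p=\frac{7L}{\lambda\beta B}\le\frac{\lambda}{14L}.$$

The actual attempt is a prefix of the uninterrupted one, so it costs no more. The first attempt therefore contributes at most $r_vR+370\lambda\Delta_j$. The others contribute at most $\sum_{i\ge1}p^i\cdot7L\Delta_j\le\lambda\Delta_j$.

**(c)** Consider a session opened by Handover over which $v$ rises by $R'$ in $w$. By (b) and Lemma 3.2, its expected cost is at most

$$r_v(R'+6\beta\Delta_j)+371\lambda\Delta_j\le r_vR'+372\lambda\Delta_j.$$

Every session except the last has $R'\ge2L\Delta_j-g\ge L\Delta_j$. So there are at most $1+R/(L\Delta_j)$ sessions, and summing proves (c). ∎

We now turn to privacy. The following proposition concerns the actual algorithm and makes no accuracy assumption.

**Proposition 3.5.** Algorithm 1 is $\varepsilon$-DP.

*Proof.* Fix $\rho$ and the entire supply of perturbations $\xi$, which are independent of the data. Let the *transcript* consist of the answers of all primitives. It determines the output, all opening and closing times, and every curve $\hat k$.

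Fix a transcript, and change one loss $\ell_{t^*}$. Given the transcript, a view opened by Main depends only on the losses since its start. An imported view depends on $\hat k$, which is fixed, and on the losses since the start of its *parent* session.

In both cases $\ell_{t^*}$ enters at most once. All operations are nonexpansive in the sup norm, except for one subtraction of a minimum. So every view has sensitivity at most $2$, and every query has sensitivity at most $4$.

Assign each primitive to the session whose view it queries. A session has at most $Z$ attempts, each with at most $B$ counted events. A stay uses two primitives, and an import together with the alarm that follows it uses $P+1$. Including the alarm of Main, a session has at most $Y$ primitives. It also has at most $ZB$ child sessions.

Sessions at the same level have disjoint lifetimes $(s,s']$, so at most one per level contains $t^*$. The queries of a session can depend on $\ell_{t^*}$ only if it is the top-level session containing $t^*$, or a child of a session containing $t^*$. There are at most $LZB$ such sessions. Hence at most $LZBY$ primitives are affected.

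The primitives use independent noise. The probability of the transcript is thus the product, over primitives, of the probability of the recorded answers to the queries that the transcript determines. By Lemma 2.2, each affected factor changes by at most $e^{\varepsilon_0}$, and the other factors do not change. The product changes by at most $e^{\varepsilon_0LZBY}=e^\varepsilon$. ∎

*Proof of Theorem 3.1.* Privacy is Proposition 3.5. For utility, fix $\rho$ and let

$$C=S(u)+\sum_{t<T}\rho(u_t,u_{t+1}).$$

Consider a session opened by Main over $[s,s']$ in the ideal process. Let $C'$ be the part of $C$ incurred within rounds $s+1,\dots,s'$. Following $u$ through the recursion for $w$ gives $\min w_{s'}\le C'$. By (2), the rise of $X$ is at most $C'+\Delta_J/2$. Proposition 3.4(b) then bounds the expected cost of the session by $(1+\gamma)C'+2\Delta_J$.

If the alarm of Main rang, then $C'\ge2L\Delta_J-g-\Delta_J/2\ge L\Delta_J$. So Main opens at most $1+C/(L\Delta_J)$ sessions. Since $1/L\le\gamma$, the ideal process satisfies

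$$\mathbb E[S(x)+M(x)]\le(1+3\gamma)C+2\Delta_J.\tag{4}$$

Couple the actual and ideal processes so that they agree unless a Laplace variable exceeds $g/2$ in absolute value or a session exhausts $Z$ attempts. Updates go from top to bottom, so at most one session per level opens at each time. There are therefore at most $TL$ sessions, and at most $TLY(n+T+2)$ Laplace variables. The two bad events have probabilities at most

$$TLY(n+T+2)\,e^{-g\varepsilon_0/32}\le\frac1{4T^2}\qquad\text{and}\qquad TL\,2^{-Z}\le\frac1{4T^2}.$$

Every run costs at most $T(1+\mathrm{diam})\le2T^2$. So (4) holds for the actual algorithm with an extra additive $1$.

Finally, (1) and Lemma 2.3 give

$$\mathbb E\,C\le S(u)+O(\log n/\lambda)M(u)+400\Delta_0N(u),\qquad\Delta_J\le400(\mathrm{diam}/\lambda+\Delta_0).$$

For an ultrametric, the factor $\log n$ in the first bound disappears. Running the algorithm with $\gamma/3$ in place of $\gamma$ completes the proof. ∎

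### 3.1 Application to experts with switching costs

Suppose that every switch among $n$ experts costs $D>0$. This metric is an ultrametric, so Theorem 3.1 gives the following.

**Corollary 3.6.** There is an $\varepsilon$-DP algorithm such that, for every $k$ and every expert sequence $u$ with at most $k$ switches,

$$\mathbb E[S(x)+D\,N(x)]\le(1+\gamma)S(u)+O\big((k+1)(D\log n/\gamma+\sigma)\big).$$

The algorithm does not need to know $k$. For a fixed comparator and no switching cost, the regret bound of [AFK+26] is sharper than the one obtained by tuning $\gamma$ here.

### 3.2 Application to Lipschitz losses

Let $K\subset\mathbb R^m$ have diameter at most $1$, and let $T\ge2$. Let the losses $\ell_t:K\to[0,1]$ be $1$-Lipschitz in the Euclidean norm, but not necessarily convex. Movement costs $D\|x-y\|_2$, where $0<D\le T$.

**Corollary 3.7.** There is an $\varepsilon$-DP algorithm such that, for every $u\in K^T$,

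$$\mathbb E[S(x)+M(x)]\le(1+\gamma)S(u)+O\Big(\frac{m^2\log^2T}{\gamma}\Big)(M(u)+D)+\frac{\mathrm{poly}(m,\log T,1/\gamma)}{\varepsilon}(N(u)+1).$$

*Proof.* Apply Theorem 3.1 to a $T^{-2}$-net of $K$, which has $\log n=O(m\log T)$. Rounding $u$ to the net creates no new switches. It adds at most $1$ to $S(u)$ and at most $2N(u)$ to $M(u)$. ∎

## 4 Lower bounds

Without privacy, some $n$-point metrics require a ratio of $\Omega(\log^2n)$, and every $n$-point metric requires $\Omega(\log n)$ [BCR23]. These bounds are invariant under scaling. They also hold for losses in $[0,1]$, since a large task can be split into small ones. It remains to show that the toll is necessary, which follows from standard group-privacy arguments.

**Theorem 4.1.** Consider any $\varepsilon$-DP algorithm on any metric space $X$.

**(a)** Let $A\subseteq X$ with $|A|\ge2$. Let $q=\lfloor\ln|A|/(2\varepsilon)\rfloor$ and $kq\le T$. There are a loss sequence and a comparator $u\in A^T$ with $S(u)=0$ and $N(u)\le k$ such that $\mathbb E\,S(x)\ge kq/4$.

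**(b)** Suppose $d_{\min}\ge1$ and $q=\lfloor\ln T/(4\varepsilon)\rfloor\in[1,T^{1/4}]$. There is a loss sequence with $\mathrm{OPT}=0$ such that $\mathbb E[S(x)+M(x)]\ge q/8$.

*Proof.* (a) Use $k$ blocks of $q$ rounds, followed by zero losses. In each block, an independent uniform $z\in A$ has loss $0$ and every other state has loss $1$. The comparator follows $z$. If a block were replaced by all-ones losses, the states played in it would be independent of its $z$. By group privacy, every round of the block therefore has

$$\Pr[x_t=z]\le e^{\varepsilon q}/|A|\le2^{-1/2}<3/4.$$

So the expected service cost is at least $kq/4$, and some realization attains this value.

(b) If the expected cost on the all-zero sequence is at least $q/8$, we are done. Otherwise, take at least $T/(2q)$ disjoint blocks of length $q$. In one of them, the algorithm moves between two rounds of the block with probability at most $q^2/(4T)\le T^{-1/2}/4$.

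Choose a state $z$ that is played in the first round of this block with probability at most $1/2$. Replace the losses in the block by $\mathbf 1[x\ne z]$. The law of the block's first state does not change. By group privacy, the probability of a move within the block is at most $T^{1/4}\cdot T^{-1/2}/4\le1/4$. So with probability at least $1/4$, the algorithm pays $q$. ∎

On the uniform metric with unit distances, and for small $\varepsilon$ in the range of the theorem, the two parts show that $\sigma=\Omega(\log(nT)/\varepsilon)$ is necessary in Theorem 3.1.

On an arbitrary metric, let $A$ be a closest pair, let $\varepsilon\le1/3$, and take $k=\lfloor T/q\rfloor$ in part (a). Then $\mathrm{OPT}\le kd_{\min}$. Every guarantee with additive term $o(T)$ therefore has competitive ratio $\Omega(1/(\varepsilon d_{\min}))$.

## 5 Conclusion

For metrical task systems, differential privacy costs a polylogarithmic multiple of $1/\varepsilon$ per switch of the comparator, and otherwise leaves the optimal competitive ratio intact.

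Several questions remain open. The toll lies between the first and the eighteenth power of $\log(nT)$, and its dependence on $\gamma$ determines what additive regret can be achieved. It would also be interesting to know whether approximate privacy removes the dependence on $T$. Finally, restricted task systems such as $k$-server admit ratios much smaller than $\log^2$ of their number of states. We do not know whether a polylogarithmic toll preserves the optimal ratio of every such system.

## A Missing Proofs for Section 3

### A.1 Proof of Lemma 3.3

Let the call run over $[s_0,s_1]$, and let $a=\Delta_j/4$. Write

$$U_c(t)=\Phi_c(w_t),\qquad\delta_c(t)=U_c(t+1)-U_c(t)\in[0,1],\qquad\mu(t)=\min_c\{U_c(t)-\xi_c\}.$$

The quantities $U_c$ and $\delta_c$ are deterministic. The function $\mu$ is nondecreasing, and $\mathbb E\mu(t)=\Phi_v(w_t)$. Hence $G_c(t+1)-G_c(t)\le\delta_c(t)$. Let $c_t$ be the child occupied after the update at time $t$, so that $R_c=\sum_t\Pr[c_t=c]\,\delta_c(t)$.

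By Lemma 2.2, a stay in $c$ over $[s,s']$ has $G_c(s)\le g$ and $G_c(t)\le5g$ for $s\le t<s'$. Therefore $G_c(s')\le6g$. If the stay ends because its alarm rings, then $G_c(s')\ge3g$; we call this an *exit* from $c$.

**First inequality.** Each stay satisfies $U_c(s')-U_c(s)\le\mu(s')-\mu(s)+6g$. Summing over stays and taking expectations proves the inequality.

**Counting exits.** Let $F_c$ be the number of exits from a light child $c$. In a stay over $[s,s']$ that ends in an exit, let $t'$ be the last time with $G_c(t')\le g$. Then $G_c(t'+1)\le2g$, so $\sum_{t'<t<s'}\delta_c(t)\ge g$. At all of these times, $g<G_c(t)\le5g$. It follows that

$$\mathbb EF_c\le\frac1g\sum_{t=s_0}^{s_1-1}\delta_c(t)\,\Pr[0<G_c(t)\le5g].\tag{5}$$

**Probability of a near tie.** Put $\eta=2h_c$, $\theta=n_c/n_v\le1/2$ and $\phi=\theta^2/(1-\theta^2)$. For $z\in[0,a]$, the tail $\bar F(z)=\Pr[\xi_c>z]$ satisfies

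$$\bar F(z)+\phi=\frac{e^{-\eta z/a}}{1-\theta^2},$$

and $\bar F$ is constant on either side of this interval. So $\ln(\bar F+\phi)$ has slope at most $\eta/a$ in absolute value on all of $\mathbb R$.

Condition on the other perturbations, and let $z=U_c(t)-\min_{c'\ne c}\{U_{c'}(t)-\xi_{c'}\}$. Then $G_c(t)=\max\{z-\xi_c,0\}$. Our parameters give $10g\eta/a\le1$, so

$$\Pr[0<G_c(t)\le5g]\le\bar F(z-5g)-\bar F(z+5g)\le\frac{20g\eta}{a}\big(\bar F(z+5g)+\phi\big).$$

If $\xi_c>z+5g$, then every other child has $G_{c'}(t)>5g$, which forces $c_t=c$. Removing the conditioning gives

$$\Pr[0<G_c(t)\le5g]\le\frac{20g\eta}{a}\big(\Pr[c_t=c]+\phi\big).\tag{6}$$

**Summing over time.** The left side of (6) vanishes outside the deterministic set

$$I_c=\{t\in[s_0,s_1):U_c(t)\le\min_{c'}U_{c'}(t)+a+5g\}.$$

We have $\min_{c'}U_{c'}(t)-a\le\Phi_v(w_t)\le\min_{c'}U_{c'}(t)$. Telescoping up to the last element of $I_c$ therefore gives

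$$\sum_{t\in I_c}\delta_c(t)\le\min_{c'}U_{c'}(s_1)+a+6g-\min_{c'}U_{c'}(s_0)\le R+3a.$$

Also, $\eta\phi\le\frac83\theta^2\ln(1/\theta)\le\frac{8}{3e}\theta\le\theta$. Combining these bounds with (5) and (6) yields

$$\mathbb EF_c\le\frac{20}{a}\Big(2h_cR_c+\frac{n_c}{n_v}(R+3a)\Big).$$

**Second inequality.** After an exit from $c$, the next selection differs from $c$, because $G_c\ge3g>g$. So the number of stays in the heavy child is at most one more than the number of stays in light children. The latter is at most $1+\sum_{c\text{ light}}F_c$. Since $\sum_{c\text{ light}}n_c/n_v=\omega\le1$,

$$Q\le3+2\sum_{c\text{ light}}\mathbb EF_c\le123+\frac{40}{a}\Big(2\sum_ch_cR_c+\omega R\Big)\le123+\frac{320}{\Delta_j}\Big(\omega R+\sum_ch_cR_c\Big).\qquad∎$$
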